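# Compression Determines Regret in Gaussian Nonstationary Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min and Russo bounded regret in nonstationary bandits by a rate–distortion function of the environment, and asked when such a bound has a converse. We prove a converse that holds environment by environment. Take a smooth bandit problem with a nondegenerate optimum, a constant optimal reward and a bounded information ratio, and drive it by any stationary Gaussian process. The optimal regret rate, the regret rate of Thompson sampling and the rate–distortion bound then agree up to a factor that does not depend on the dynamics. For a linear bandit on the sphere, the factor is at most 16 in every dimension. Finitely many arms obey a different law. For every nonincreasing spectrum, the same rate–distortion function determines regret up to logarithms, but with exponent $2/3$ in place of $1/2$. Thompson sampling is again near-optimal.

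## 1. Introduction

A learner facing drifting rewards never finishes exploring. The most it can achieve is small regret per period, and the basic question is how this quantity depends on the way rewards drift.

Min and Russo (2023) proposed an answer in terms of compression. Let $\mathcal R(D)$ be the rate at which information about the latent state must be supplied to a decision-maker who is to lose at most $D$ per period. They showed that in a problem with information ratio $\Gamma$, the optimal regret rate is at most
$$
\mathsf U:=\inf_{D\ge0}\Big\{D+\sqrt{\Gamma\,\mathcal R(D)}\Big\}.\tag{1}
$$
Their lower bound exhibits one hard family of switching environments. It leaves open whether $\mathcal R$ measures the difficulty of the environment one actually faces. They conjectured that a converse would need problems whose information ratio is also bounded below. They also asked what the theory gives for standard dynamics such as autoregressions.

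**Our contributions.** We answer both questions for Gaussian dynamics.

Theorem 1 treats smooth decision problems and allows an arbitrary spectrum. The drift may be autoregressive, seasonal, band-limited or long-range dependent. In a $d$-dimensional problem with i.i.d. latent coordinates, condition number $K$ and noise variance $\sigma^2$, a policy with regret rate $D$ can exist only if
$$
\mathcal R(KD)\le \frac{2KD^2}{d\sigma^2}.
$$
It follows that (1) is tight in each such environment. Unmodified Thompson sampling is within a constant factor of the Bayes-optimal policy, and the order of the optimal regret solves an explicit spectral equation.

Theorem 2 treats a fixed number of Gaussian arms with any nonincreasing spectral density. Here (1) can be polynomially loose. Up to logarithms, the optimal regret rate is
$$
\inf_{D\ge0}\Big\{D+\big(\sigma^2\mathcal R(D)\big)^{2/3}\Big\},
$$
and Thompson sampling attains it.

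### 1.1. An illustration

Suppose that the latent state changes on a time scale $\tau$. Call its spectral density $S$ a *power law of order $r>0$* if $S(\omega)\asymp\tau(1+\tau|\omega|)^{-2r-1}$ on $[-\pi,\pi]$. Larger $r$ means smoother paths. As $\tau\to\infty$, the theorems give the following optimal regret rates (Appendix A.6).

| Dynamics | Linear bandit, up to constants | $k$ arms, up to logarithms |
|---|---|---|
| AR(1) with coefficient $1-1/\tau$ | $\tau^{-1/3}$ | $\tau^{-1/2}$ |
| Power law of order $r$ | $\tau^{-2r/(4r+1)}$ | $\tau^{-\min\{2r/(2r+1),\,2/3\}}$ |
| Covariance $\exp(-u^2/2\tau^2)$ at lag $u$ | $\tau^{-1/2}\log^{3/4}\tau$ | $\tau^{-2/3}$ |

The last row is the drift in Min and Russo's motivating A/B test. Their guarantee there is $\tilde O(\tau^{-1/2})$. We show that Thompson sampling achieves $\tilde O(\tau^{-2/3})$, and that no policy has a better exponent uniformly over variation common to the arms.

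### 1.2. Comments on the role of common variation

Adding the same process to every action's reward leaves $\mathcal R$ unchanged. It can nevertheless make learning easier, because the added process may reveal the latent state. A converse in terms of $\mathcal R$ must exclude this possibility.

Our general lower bounds therefore concern *flat* environments, in which the optimal mean reward is constant. Tracking a moving peak is a flat problem, and so is a linear bandit with a unit-norm parameter. Our upper bounds allow bounded common variation with arbitrary dynamics, so the theorems also determine the worst case over such variation. For independent arms with power-law spectra, Proposition 2 removes the flatness assumption.

### 1.3. Literature review

The information ratio is due to Russo and Van Roy (2016), who later connected it to rate–distortion theory (2022). Dong and Van Roy (2018) analyzed ordinary Thompson sampling through a compressed learning target, and our upper bound in Theorem 1 follows that idea. The converses of Lattimore (2022) and Foster et al. (2022) concern minimax regret against a fixed action.

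For stochastic drift, Slivkins and Upfal (2008) and Chen, Golrezaei and Bouneffouf (2023) give upper and lower bounds for Brownian and autoregressive arms. Bogunovic, Scarlett and Cevher (2016) study Markov drift in Gaussian process optimization. Gornet and Sinopoli (2024) study linear Gaussian systems. Besbes, Gur and Zeevi (2015) and Jia et al. (2023) obtain minimax rates over classes of paths. We know of no earlier characterization of optimal regret that covers all spectra.

Sellke and Valiant (2026) prove that Thompson sampling is 2-competitive for the number of mistakes in Bayesian models that include classical stochastic bandits. Our comparison concerns regret under drift.

The lower bound in Theorem 1 is a van Trees argument (Gill and Levit, 1995). Such arguments were used for filtering by Tichavský, Muravchik and Nehorai (1998). Keskin and Zeevi (2014) used them in dynamic pricing, together with the observation that regret controls Fisher information. We use time shifts of a single perturbation, taken from a Wiener predictor, which matches the compression bound for every spectrum. The upper bound in Theorem 2 combines the confidence-interval method of Russo and Van Roy (2014) with action centering (Greenewald et al., 2017).

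## 2. Problem Setup

The latent state $X=(X_t)_{t\in\mathbb Z}$ is a centered stationary process in $\mathbb R^d$. It is Gaussian except in Section 7. In period $t\ge1$, the learner chooses $A_t$ from a standard Borel space $\mathcal A$ and observes
$$
R_t=c_t-\delta(X_t,A_t)+\sigma W_t .
$$
The *gap* $\delta(x,a)\ge0$ vanishes at a measurable optimal action $a^*(x)$. The *level* $c_t$ is the optimal mean reward and may depend on $X$ in any way. The $W_t$ are i.i.d. standard normal and independent of $(X,c)$. The environment is *flat* if $c_t$ is a deterministic constant.

A policy knows the law of the environment. It selects $A_t$ using the history $\mathcal F_{t-1}=(A_s,R_s)_{s<t}$ and an independent seed. Define
$$
\bar\Delta_T(\pi)=\frac1T\sum_{t=1}^T\mathbb E\,\delta(X_t,A_t),\qquad
\bar\Delta_\infty(\pi)=\limsup_{T\to\infty}\bar\Delta_T(\pi).
$$
Write $\mathsf V=\inf_\pi\bar\Delta_\infty(\pi)$ for the optimal regret rate in the flat environment.

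### 2.1. Regular decision problems

**Definition 1.** A problem is *$(\alpha,\beta)$-regular*, for $\alpha,\beta>0$, if it satisfies the following two conditions.

- **Smoothness.** The gap is bounded and continuously differentiable in $x$, and $\sqrt{\delta(\cdot,a)}$ is $\sqrt\beta$-Lipschitz for each $a$.
- **Nondegenerate optimum.** There is a map $\psi:\mathcal A\to\mathbb R^d$ such that $\phi=\psi\circ a^*$ is continuously differentiable, $\mathbb E\nabla\phi(X_0)=I_d$, and
$$\delta(x,a)\ge\alpha\|\phi(x)-\psi(a)\|^2 .$$

The *condition number* is $K=\beta/\alpha$.

The normalization of $\phi$ can be arranged by a linear map whenever its mean Jacobian is invertible. Regularity involves only the law of $X_0$, so it places no restriction on the dynamics. It implies that $\psi$ is bounded, that $\phi$ is Lipschitz, and that
$$
\|\nabla_x\delta(x,a)\|^2\le4\beta\,\delta(x,a),\qquad
\delta(x,a^*(x'))\le\beta\|x-x'\|^2.\tag{2}
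$$

### 2.2. Examples

In these examples $X_0\sim N(0,I_d)$.

**Example 1 (Linear bandit on the sphere).** Actions are unit vectors in $\mathbb R^{d+1}$. The mean reward is $\langle a,\theta(X_t)\rangle$, where
$$\theta(x)=(x,\sqrt d)\big/\sqrt{\|x\|^2+d}.$$
This environment is flat, with $\delta(x,a)=\frac12\|a-\theta(x)\|^2$. The map $\theta$ is $d^{-1/2}$-Lipschitz, so we may take $\beta=1/(2d)$.

By symmetry and Gaussian integration by parts, the first $d$ coordinates of $\theta$ have mean Jacobian $\kappa I_d$, where
$$
\kappa=\mathbb E\Big[\tfrac{\|X_0\|^2}{d}\big(\|X_0\|^2+d\big)^{-1/2}\Big]\ge(2d+2)^{-1/2}.
$$
The inequality is Jensen's, under the probability weight $\|X_0\|^2/d$. Taking $\psi(a)=a_{1:d}/\kappa$ gives $\alpha=1/(4d+4)$ and $K\le4$.

**Example 2 (A moving peak).** Let $\mathcal A=[0,1]^d$ and $\delta(x,a)=\|a-\Phi(x)\|^2/d$, where the standard normal distribution function $\Phi$ acts coordinatewise. Since $\sup\Phi'=(2\pi)^{-1/2}$ and $\mathbb E\Phi'(X_{0,1})=(4\pi)^{-1/2}$, the problem is regular with $K=2$.

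**Example 3 ($k$ arms).** Let $d=k\ge2$, $\mathcal A=\{1,\dots,k\}$ and $\delta(x,a)=\max_{a'}x_{a'}-x_a$. This problem is not regular. It is the subject of Section 6.

## 3. Thompson Sampling

Thompson sampling, denoted $\pi^{\rm TS}$, draws $\tilde X_t$ from the conditional law of $X_t$ given $\mathcal F_{t-1}$ and plays $a^*(\tilde X_t)$.

More generally, a *target* in period $t$ is a random action $B$ such that $(B,X,c,\mathcal F_{t-1})$ is independent of that period's noise and seed. A policy *matches* $B$ if it draws $A_t$ from the law of $B$ given $\mathcal F_{t-1}$. We say that the information ratio is at most $\Gamma$ if matching any target ensures
$$
\mathbb E\big[\delta(X_t,A_t)-\delta(X_t,B)\big]\le\sqrt{\Gamma\, I(B;A_t,R_t\mid\mathcal F_{t-1})}.\tag{3}
$$
The next bound is due to Russo and Van Roy (2016). Appendix A.1 gives a proof that covers infinite action sets.

**Lemma 1.** *Suppose that mean rewards have the form $\langle f(a),\vartheta_t\rangle$, for bounded vectors in $\mathbb R^m$, and lie in an interval of length $2b$. Then (3) holds with $\Gamma=2m(\sigma^2+b^2)$.*

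The lemma covers Examples 1 and 2. Bounded common variation adds one coordinate and enlarges $b$.

## 4. Information-Theoretic Preliminaries

Logarithms are natural. A *benchmark* $A^\dagger$ is an action sequence generated from $X$ and auxiliary randomness. Min and Russo's rate–distortion function is
$$
\mathcal R(D)=\inf\Big\{\limsup_T\tfrac1TI(A^\dagger_{1:T};X_{1:T})\;:\;\limsup_T\tfrac1T\textstyle\sum_{t\le T}\mathbb E\,\delta(X_t,A^\dagger_t)\le D\Big\}.
$$

We compare the bandit with a passive prediction problem. For a precision $j>0$, let $Y_t=X_t+j^{-1/2}N_t$, with independent standard normal vectors $N_t$. Let $\mathcal E_m(j)$ be the smallest value of $\mathbb E\|X_0-\hat X_0\|^2$ over linear predictors $\hat X_0$ based on $Y_{-m},\dots,Y_{-1}$. As $m\to\infty$, it decreases to a limit $\mathcal E(j)$, which is nonincreasing in $j$.

Suppose that the coordinates of $X$ are i.i.d. processes. Let $S$ be the density, with respect to $d\omega/2\pi$, of the absolutely continuous part of their spectral measure. The Kolmogorov–Szegő prediction formula, applied to $Y$, gives
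$$
\log\Big(1+\frac{j\,\mathcal E(j)}d\Big)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+jS(\omega)\big)\,d\omega.\tag{4}
$$

**Lemma 2.** $\limsup_T\frac1TI(Y_{1:T};X_{1:T})\le j\,\mathcal E(j)/2$.

*Proof.* Let $\Sigma_t$ be the error covariance of the best linear predictor of $X_t$ from $Y_{1:t-1}$. The chain rule and the Gaussian maximum-entropy bound give
$$I(Y_{1:T};X_{1:T})\le\tfrac12\sum_{t\le T}\log\det(I_d+j\Sigma_t)\le\tfrac j2\sum_{t\le T}\mathcal E_{t-1}(j).\qquad\square$$

**Lemma 3.** *Assume (3). Let $Z$ be generated from $X$ and auxiliary randomness, with $Z$ independent of $\mathcal F_T$ given $X_{1:T}$. Let $B_t$ be generated from $(Z,\mathcal F_{t-1})$ and fresh randomness. If $\pi$ matches $B_t$ in each period, then*
$$
\bar\Delta_T(\pi)\le\frac1T\sum_{t\le T}\mathbb E\,\delta(X_t,B_t)+\sqrt{\Gamma\, I(Z;X_{1:T})/T}.
$$

*Proof.* The information in (3) is at most $I(Z;A_t,R_t\mid\mathcal F_{t-1})$. These terms sum to $I(Z;\mathcal F_T)\le I(Z;X_{1:T})$. Apply Cauchy–Schwarz. $\square$

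Taking $Z=A^\dagger_{1:T}$ and $B_t=A_t^\dagger$ recovers Min and Russo's bound $\mathsf V\le\mathsf U$.

## 5. The Optimal Regret of Regular Problems

### 5.1. Preview: the linear bandit

**Corollary 1.** *In Example 1, let $\sigma\ge1$. Let the coordinates of $X$ be independent copies of any centered stationary Gaussian process of unit variance. With $\Gamma=2(d+1)(\sigma^2+1)$,*
$$
\bar\Delta_\infty(\pi^{\rm TS})\le16\,\mathsf V\qquad\text{and}\qquad \mathsf V\le\mathsf U\le16\,\mathsf V .
$$
*Moreover, $\mathsf V$ is within universal constant factors of the largest root $D\ge0$ of*
$$
\log\Big(1+\frac{D^2}{d^2\sigma^2}\Big)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{D\,S(\omega)}{d^2\sigma^2}\Big)d\omega.\tag{5}
$$

### 5.2. Lower bound

Set $d_0=d$ if the coordinates of $X$ are i.i.d. processes, and $d_0=1$ otherwise. The next result shows that a learner with regret $D$ is limited by the accuracy of a passive observer whose precision is proportional to $D$. This holds however the learner times or directs its exploration.

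**Proposition 1.** *Consider an $(\alpha,\beta)$-regular problem in a flat environment. If $D>0$ and $\bar\Delta_T(\pi)\le D$ for some policy $\pi$ and horizon $T$, then*
$$
D\ \ge\ \alpha\,\mathcal E\Big(\frac{4\beta D}{d_0\sigma^2}\Big).\tag{6}
$$

*Proof.* Put $j=4\beta D/(d_0\sigma^2)$.

**Step 1: choose a perturbation.** For each coordinate $i$, let $\sum_{u=-T}^{-1}\langle w^i_u,Y_u\rangle$ be the best linear predictor of $X_{0,i}$, and let $e_i$ be its mean squared error. Then $\sum_ie_i=\mathcal E_T(j)$. Define
$$
\ell^i_t=X_{t,i}-\sum_{u=-T}^{-1}\langle w^i_u,X_{t+u}\rangle,\qquad h^i_u=\mathbb E[X_u\ell^i_0]\in\mathbb R^d .
$$
The prediction error is $\ell^i_0-j^{-1/2}\sum_u\langle w^i_u,N_u\rangle$. It is orthogonal to each $Y_u$ with $-T\le u<0$, so $h^i_u=w^i_u/j$ for these $u$. Its variance and its covariance with $X_{0,i}$ both equal $e_i$. Therefore
$$
h^i_{0,i}=e_i=\mathbb E(\ell^i_0)^2+j\sum_{u=-T}^{-1}\|h^i_u\|^2.\tag{7}
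$$

Let $H=\sum_i\sum_{u=-T}^{-1}h^i_u(h^i_u)^\top$. If the coordinates are i.i.d., $H$ is a multiple of the identity. In all cases, then, $H\preceq(\operatorname{tr}H/d_0)I_d$.

**Step 2: integrate by parts.** Write $\Psi_t=\phi(X_t)-\psi(A_t)$ and $g_s=\nabla_x\delta(X_s,A_s)$. For $t\le T$, let
$$F(x_{1:t})=\mathbb E[\Psi_{t,i}\mid X_{1:t}=x_{1:t}].$$
Because the environment is flat, the log-likelihood of $\mathcal F_{t-1}$ has gradient $-W_sg_s/\sigma$ in $x_s$ for $s<t$. It does not depend on $x_t$. Since $\Psi_t$, $g_s$ and $\nabla\phi$ are bounded, we may differentiate under the integral. Thus $F$ has a bounded gradient, and
$$
\mathbb E\nabla_tF=\mathbb E\nabla\phi_i(X_t),\qquad
\mathbb E\nabla_sF=-\sigma^{-1}\mathbb E[\Psi_{t,i}W_sg_s]\quad(s<t).
$$
Gaussian integration by parts gives $\mathbb E[\ell^i_tF]=\sum_{s=1}^t\langle h^i_{s-t},\mathbb E\nabla_sF\rangle$. Using $\mathbb E\nabla\phi=I_d$ and (7), we obtain
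$$
\mathbb E[\Psi_{t,i}\,\zeta_{t,i}]=e_i,\qquad\text{where}\quad
\zeta_{t,i}=\ell^i_t+\frac1\sigma\sum_{s=1}^{t-1}W_s\langle h^i_{s-t},g_s\rangle .
$$
Each $W_s$ is independent of $(X,\mathcal F_{s-1},A_s)$, so the summands of $\zeta_{t,i}$ are orthogonal. Expanding $\mathbb E(\Psi_{t,i}-\zeta_{t,i})^2\ge0$ yields
$$
\mathbb E\Psi_{t,i}^2\ge2e_i-\mathbb E(\ell^i_0)^2-\frac1{\sigma^2}\sum_{s=1}^{t-1}\mathbb E\langle h^i_{s-t},g_s\rangle^2.\tag{8}
$$

**Step 3: sum over shifts.** Sum (8) over $i$ and $t\le T$. By (2), the last terms contribute at most
$$
\frac1{\sigma^2}\sum_{s\le T}\mathbb E[g_s^\top Hg_s]\le\frac{\operatorname{tr}H}{d_0\sigma^2}\cdot4\beta TD=Tj\operatorname{tr}H .
$$
With (7), this gives $\sum_t\mathbb E\|\Psi_t\|^2\ge T\,\mathcal E_T(j)\ge T\,\mathcal E(j)$. Finally, nondegeneracy gives $TD\ge\alpha\sum_t\mathbb E\|\Psi_t\|^2$. $\square$

### 5.3. Main result

Let $D^*$ be the infimum of the positive $D$ that satisfy (6). Since $\mathcal E$ is nonincreasing, every $D>D^*$ satisfies (6).

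**Theorem 1.** *Consider an $(\alpha,\beta)$-regular problem in a flat environment driven by any stationary Gaussian process.*

*(a) Every policy has $\bar\Delta_T(\pi)\ge D^*$ for every $T$. Every $D>D^*$ satisfies*
$$\mathcal R(KD)\le \frac{2KD^2}{d_0\sigma^2}.$$

*(b) If the information ratio is at most $\Gamma$, then $\mathsf V$, $\mathsf U$ and $\bar\Delta_\infty(\pi^{\rm TS})$ all lie in $[D^*,\,CD^*]$, where*
$$
C=2K+\sqrt{\frac{2K\,\Gamma}{d_0\sigma^2}} .
$$
*The upper bound on Thompson sampling also holds under any level process for which (3) holds.*

*Proof.* The first claim is Proposition 1. Fix $D>D^*$ and put $j=4\beta D/(d_0\sigma^2)$. By (6),
$$
\beta\,\mathcal E(j)\le KD,\qquad \frac{j\,\mathcal E(j)}2\le\frac{2KD^2}{d_0\sigma^2}.\tag{9}
$$

Let $\hat X_t$ be the best linear predictor of $X_t$ from $Y_{1:t-1}$, and take the benchmark $A^\dagger_t=a^*(\hat X_t)$. By (2), its regret rate is at most $\beta\mathcal E(j)$. By Lemma 2, its information rate is at most $j\mathcal E(j)/2$. With (9), this proves (a) and the bound $\mathsf U\le CD$.

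For Thompson sampling, let $Z=Y_{1:T}$. Draw $X'_t$ from the law of $X_t$ given $(Z,\mathcal F_{t-1})$ using fresh randomness, and set $B_t=a^*(X'_t)$. Given $\mathcal F_{t-1}$ alone, $X'_t$ has the same law as $X_t$. Hence Thompson sampling matches $B_t$.

Given $(Z,\mathcal F_{t-1})$, the vectors $X_t$ and $X'_t$ are i.i.d. Therefore
$$
\mathbb E\,\delta(X_t,B_t)\le\beta\,\mathbb E\|X_t-X'_t\|^2
=2\beta\,\mathbb E\big\|X_t-\mathbb E[X_t\mid Z,\mathcal F_{t-1}]\big\|^2\le2\beta\,\mathcal E_{t-1}(j).
$$
Lemmas 2 and 3, together with (9), give $\bar\Delta_\infty(\pi^{\rm TS})\le CD$. This argument does not use flatness. Let $D\downarrow D^*$ to finish. $\square$

*Proof of Corollary 1.* Here $K\le4$, $d_0=d$ and $\Gamma\le8d\sigma^2$, so $C\le16$. Condition (6) reads
$$D\ge\alpha d\cdot\tfrac1d\,\mathcal E\big(2D/(d^2\sigma^2)\big),\qquad \alpha d\in[\tfrac18,\tfrac14].$$
Because $\mathcal E$ is nonincreasing, dropping the factors $\alpha d$ and $2$ changes the threshold by at most a constant factor. By (4), the new threshold is the largest root of (5). $\square$

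## 6. Extension 1: Finitely Many Arms

With finitely many arms, accurate estimates are needed only near a tie, and exploration is cheap at exactly those times. This changes the relation between information and regret.

Consider Example 3 with $\sigma\ge1$. Let the coordinates of $X$ be i.i.d. processes with unit variance and spectral density $S$. For real $n>0$, define
$$
v(n)=\frac1\pi\int_0^\pi\min\{1,n^2\omega^2\}\,S(\omega)\,d\omega ,
$$
which controls the squared drift over $n$ periods. Let $n\ge1$ be the unique solution of $v(n)=\sigma^2/n$. This is the window length at which a moving average balances drift against noise. Put $L=1+\log n$.

**Theorem 2.** *Suppose that $S$ is nonincreasing on $(0,\pi]$. The following hold with constants that depend only on $k$ and, in (b), on $C_0$.*

*(a) In the flat environment, every policy satisfies $\bar\Delta_T(\pi)\gtrsim\sigma^2/(nL^2)$ for every $T$.*

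*(b) Suppose that the level satisfies $\mathbb P(|c_t|>u\sigma)\le C_0e^{-u^2/C_0}$ for all $t$ and $u>0$. Then $\bar\Delta_\infty(\pi^{\rm TS})\lesssim\sigma^2L^3/n$.*

*(c) The rate–distortion function satisfies*
$$
\frac{\sigma^2}{nL^2}\ \lesssim\ \inf_{D\ge0}\Big\{D+\big(\sigma^2\mathcal R(D)\big)^{2/3}\Big\}\ \lesssim\ \frac{\sigma^2L}{n}.
$$

The proof is in Appendices A.2–A.4. Part (b) does not use monotonicity of $S$, and it covers the A/B test of Min and Russo.

For part (a), we reveal the whole environment except a small Gaussian component of one arm. Resolving near-ties requires a definite amount of information about that component. In a flat environment, essentially all such information comes from mistakes.

For power-law spectra, the lower bound also holds in the ordinary model of independent arms.

**Proposition 2.** *Let $R_t=X_{t,A_t}+\theta^{\rm cm}_t+\sigma W_t$, where the common variation $\theta^{\rm cm}$ is independent of $X$ and may be zero. Fix $k$, $\sigma$ and $r$, and let $S$ be a power law of order $r$. For all large $\tau$, every policy satisfies*
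$$\bar\Delta_T(\pi)\gtrsim\tau^{-\min\{2r/(2r+1),\,2/3\}}\qquad\text{for every }T.$$

For these spectra, smoothness beyond one derivative does not improve the regret exponent of a $k$-armed bandit. In regular problems, the exponent improves with every increase in $r$.

## 7. Extension 2: Non-Gaussian Innovations

Theorem 1 extends to linear processes, including stationary ARMA models with smooth non-Gaussian innovations.

**Proposition 3.** *Let $X_t=\sum_uM_u\eta_{t-u}$ with $\sum_u\|M_u\|^2<\infty$. Suppose that the scalar entries of $\eta$ are i.i.d., with mean zero, unit variance and an absolutely continuous density $f$ satisfying $\mathcal I=\int(f')^2/f<\infty$. Then Theorem 1 holds with $\alpha/\mathcal I$ in place of $\alpha$.*

*Proof.* The upper bounds use only the second moments of $X$, so it suffices to adapt Proposition 1.

Expand $\ell^i_t=\sum_lb_l\eta_l$ in the scalar innovations. In the definition of $\zeta_{t,i}$, replace $\ell_t^i$ by $-\sum_lb_l(f'/f)(\eta_l)$. Integration by parts in each innovation again gives $\mathbb E[\Psi_{t,i}\zeta_{t,i}]=e_i$.

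The replacement multiplies the variance of this term by $\mathcal I\ge1$. Expanding $\mathbb E(\Psi_{t,i}-\zeta_{t,i}/\mathcal I)^2\ge0$ therefore gives (8) with its right side divided by $\mathcal I$. Step 3 is unchanged. $\square$

Some restriction on the process is necessary. In Example 2 with $d=1$, let $X_t$ be a fair sign that is redrawn every $m$ periods, with a uniformly random phase. Fano's inequality gives $\mathcal R(D)\gtrsim1/m$ for $D$ below a constant, so $\mathsf U\gtrsim m^{-1/2}$.

Now play one of the two candidate optimal actions in batches of $C\log m$ periods. Switch whenever a batch's mean reward falls below the known level by half the gap. For a large constant $C$, this policy has regret rate $O(\log m/m)$.

## 8. Conclusion and Open Questions

In the Gaussian environments studied here, the rate–distortion function determines the cost of learning, and Thompson sampling nearly attains that cost. The decision problem sets the exponent: $1/2$ for regular problems and $2/3$ for finitely many arms.

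Several questions remain for finitely many arms. Theorem 2 requires a nonincreasing spectrum, loses logarithms, and does not track the dependence on $k$. We also do not know the optimal rate for squared-exponential drift when the common variation is independent of the arms. There, the learner may be able to extrapolate an arm's path from the periods in which it was optimal.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Condition on the history. Let $g(B)=\mathbb E[\vartheta_t\mid B]-\mathbb E\vartheta_t$ and $Q=\mathbb E[f(B)f(B)^\top]$. Since $A_t$ is an independent copy of $B$, the left side of (3) equals $\mathbb E\langle f(B),g(B)\rangle$. By Cauchy–Schwarz, with $Q^+$ the pseudoinverse, its square is at most
$$\mathbb E[f(B)^\top Q^+f(B)]\cdot\mathbb E[g(B)^\top Qg(B)]\le m\,\mathbb E\langle f(A_t),g(B)\rangle^2 .$$
Each action's reward is sub-Gaussian with variance proxy $\sigma^2+b^2$. The Donsker–Varadhan inequality therefore gives
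$$\mathbb E\langle f(A_t),g(B)\rangle^2\le2(\sigma^2+b^2)\,I(B;A_t,R_t).$$
Average over histories using Jensen's inequality. $\square$

### A.2. Proof of Theorem 2(a)

Put $\varepsilon=\sigma/\sqrt n$. Then $v(n)=\varepsilon^2$ and $n^{-1/2}\le\varepsilon\le1$.

For any action sequence, let $b_t=1$ if arm 1 is chosen and $b_t=-1$ otherwise. Let $\Lambda_t=X_{t,1}-\max_{a\ge2}X_{t,a}$. Call period $t$ a *mistake* if $b_t\Lambda_t<0$, and let $m$ be the average mistake probability over $t\le T$.

The gap decomposes as
$$
\delta(X_t,A_t)=(-b_t\Lambda_t)^++\mathbf 1\{A_t\ne1\}\Big(\max_{a\ge2}X_{t,a}-X_{t,A_t}\Big).\tag{10}
$$
The density of $\Lambda_t$ is at most $1/2$, so $\mathbb P(|\Lambda_t|\le m/2)\le m/2$. Consequently,
$$
\text{average regret}\ \ge\ m^2/4.\tag{11}
$$

**Step 1: hide a component.** Frequencies below $\varepsilon/(2n)$ contribute at most $\varepsilon^2/4$ to $v(n)$. Cover the remaining frequencies by $O(L)$ intervals $[B,2B]$, with $B=\pi2^{-i}\ge\varepsilon/(4n)$ and $i\ge1$. By monotonicity, one of these intervals satisfies
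$$BS(B)\min\{1,nB\}^2\gtrsim\varepsilon^2/L.$$
With $\lambda^2=BS(B)$, this gives
$$
\lambda\gtrsim\frac\varepsilon{\sqrt L},\qquad \lambda B\gtrsim\frac{\varepsilon}{n\sqrt L},\qquad \log(1/B)\lesssim L.\tag{12}
$$

Let $y=c_0\varepsilon/L$, with $c_0\le1$ small enough that $4\pi y^2\le\lambda^2$. The triangular density $2\pi y^2B^{-1}(1-|\omega|/B)^+$ is then at most $S(\omega)/2$. We may therefore write $X_{t,1}=X^\circ_t+\xi_t$, for independent stationary Gaussian processes with these properties:

- The process $X^\circ$ has spectral density at least $S/2$.
- The process $\xi$ has covariance $y^2\kappa(u)$, where $\kappa(u)=\big(\sin(Bu/2)/(Bu/2)\big)^2$.

Let $\mathcal G$ be generated by $X^\circ$ and the paths of the other arms. Then $\nu_t=\Lambda_t-\xi_t$ is $\mathcal G$-measurable.

**Step 2: near-ties are spread out.** The variance of $X^\circ_t$ lies in $[1/2,1]$, so $\mathbb P(|\nu_t|\le y)\asymp y$. For real $z$ we have $|e^{iu\omega}-z|^2\ge\sin^2(u\omega)$. Hence, for $u\ne0$,
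$$
\operatorname{Var}(X^\circ_{t+u}\mid X^\circ_t)\ge\frac{S(B)}{4\pi}\int_{-B}^B\sin^2(u\omega)\,d\omega\gtrsim\lambda^2\min\{1,B|u|\}^2 .
$$
Let $N_t=\sum_{u\in\mathbb Z}\kappa(u)\mathbf 1\{|\nu_{t+u}|\le y\}$. Given $X^\circ_t$ and the other arms, its mean is at most a constant times
$$
1+\frac y\lambda\sum_{u\ne0}\frac{\kappa(u)}{\min\{1,B|u|\}}\ \lesssim\ 1+\frac{yL}{\lambda B}\ \lesssim\ n\sqrt L .
$$
Here we used $\kappa(u)\le\min\{1,4/(Bu)^2\}$ and (12).

Set $M=Cn\sqrt L$ for a large constant $C$, and define the $\mathcal G$-measurable set
$$G=\{1\le t\le T:\ |\nu_t|\le y,\ N_t\le M\}.$$
Markov's inequality gives $\mathbb E|G|\asymp yT$.

**Step 3: avoiding mistakes requires information.** We claim that for some constant $c_1>0$, any action sequence jointly distributed with these processes satisfies
$$
m\le c_1y\quad\Longrightarrow\quad I(\xi;A_{1:T}\mid\mathcal G)\gtrsim Ty/M.\tag{13}
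$$

Let $J=\sum_{t\in G}b_t\xi_t$. For $t\in G$,
$$\mathbb E[\operatorname{sign}(\Lambda_t)\xi_t\mid\mathcal G]=2y\,\Phi'(\nu_t/y)\gtrsim y.$$
By Cauchy–Schwarz, mistakes reduce $\mathbb EJ$ by at most $2\sqrt{y^2\,\mathbb E|G|\cdot mT}$. For small $c_1$, it follows that $\mathbb EJ\gtrsim y^2T$.

For each fixed sign sequence, the sum defining $J$ is a centered Gaussian given $\mathcal G$. Its variance is at most $y^2\sum_{t\in G}N_t\le y^2M|G|$. As in Russo and Zou (2016), the Donsker–Varadhan inequality gives, for every $\gamma>0$,
$$
\gamma\,\mathbb EJ\le I(\xi;A_{1:T}\mid\mathcal G)+\tfrac12\gamma^2y^2M\,\mathbb E|G|.
$$
Optimizing over $\gamma$ proves (13).

**Step 4: information requires mistakes.** Fix a policy in the flat environment. Let $z=y\sqrt{C_1L}$, with $C_1$ to be chosen. Define a reference environment by replacing $(-b_t\Lambda_t)^+$ in (10) with $(-b_t\nu_t)^+\mathbf 1\{|\nu_t|>z\}$. Given $\mathcal G$, the reference environment does not depend on $\xi$.

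We compare the two mean rewards in two cases.

- If $|\xi_t|\le z$, they differ by at most $2z$, and only at a mistake. Indeed, when $|\nu_t|>z$, the signs of $\nu_t$ and $\Lambda_t$ agree. When $|\nu_t|\le z$, we have $|\Lambda_t|\le2z$.
- If $|\xi_t|>z$, they differ by at most $2|\xi_t|$. Also, $\mathbb E[\xi_t^2\mathbf 1\{|\xi_t|>z\}]\le3y^2e^{-C_1L/4}$.

Mutual information is at most the expected relative entropy to any reference law. The chain rule for Gaussian observations therefore gives
$$
\frac1TI(\xi;\mathcal F_T\mid\mathcal G)\le\frac{2y^2}{\sigma^2}\big(C_1Lm+3e^{-C_1L/4}\big).
$$
If $m\le c_1y$, comparison with (13) yields
$$C_1Lm+3e^{-C_1L/4}\gtrsim\frac{\sigma^2}{yM}\asymp\varepsilon\sqrt L,$$
with constants independent of $C_1$. Since $\varepsilon\ge e^{-L/2}$, a large $C_1$ absorbs the exponential term, and $m\gtrsim\varepsilon/\sqrt L$.

If instead $m>c_1y$, then $m\gtrsim\varepsilon/L$ directly. In either case, (11) completes the proof. $\square$

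### A.3. Proof of Theorem 2(b)

Let $N=\lceil n\rceil\le2n$, and let $\varrho$ be the autocorrelation function of an arm. Since $1-\cos z\le\min\{2,z^2/2\}$,
$$
1-\varrho(u)\le2\varepsilon^2\qquad(|u|\le N).\tag{14}
$$
Fix any block of $N$ consecutive periods and index them by $1,\dots,N$. Histories still include all earlier periods. Fix distinct arms $a,a'$, and now write $\Lambda_t=X_{t,a}-X_{t,a'}$. It suffices to show
$$
\sum_{t=1}^N\mathbb E\big[\Lambda_t\mathbf 1\{a^*(X_t)=a,\ A_t=a'\}\big]\lesssim\sigma^2L^3,\tag{15}
$$
because summing over ordered pairs gives the regret of the block.

**Step 1: a confidence interval.** Let $p_t$ and $p'_t$ be the probabilities, given $\mathcal F_{t-1}$, of playing $a$ and $a'$. With $0/0=0$, define
$$
q_t=\frac{p_tp'_t}{p_t+p'_t},\qquad Q_t=\sum_{s=1}^{t-1}q_s,\qquad
Z_t=\frac{p'_t\mathbf 1\{A_t=a\}-p_t\mathbf 1\{A_t=a'\}}{p_t+p'_t}\,R_t .
$$
Note that $p_tp_t'\le q_t\le1$. Let $\hat\Lambda_t=Q_t^{-1}\sum_{s=1}^{t-1}Z_s$ if $Q_t\ge L$, and $\hat\Lambda_t=0$ otherwise.

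By the tail assumption, (14) and a union bound, the following hold throughout the block with probability at least $1-n^{-2}$:

- Every potential reward has absolute value at most $h=C\sigma\sqrt L$.
- The drift satisfies $|\Lambda_t-\Lambda_1|\le C\varepsilon\sqrt L$.

Condition on a realization of $(X,c,W)$ with these properties. Then $Z_t-q_t\Lambda_t$ is a martingale difference, bounded by $2h$, with conditional variance at most $h^2q_t$.

By Freedman's (1975) inequality, the probability that a partial sum reaches absolute value $u$ while the accumulated variance is at most $v$ is at most $2\exp(-u^2/(2v+4hu/3))$. Apply this with $v=h^2i$ and $u=Ch\sqrt{iL}$, for each integer $L\le i\le N$. Outside a further event of probability $n^{-2}$,
$$\Big|\sum_{s=1}^{t-1}(Z_s-q_s\Lambda_s)\Big|\lesssim h\sqrt{Q_tL}\qquad\text{whenever }Q_t\ge L.$$

Put $w(Q)=C'\sigma L/\sqrt{1+Q}$ and $w_t=w(Q_t)$. We have $\varepsilon\lesssim\sigma/\sqrt{1+Q_t}$, and for $Q_t<L$ we may use $|\Lambda_t|\le2h$. Thus, for large $C'$, with probability at least $1-2n^{-2}$,
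$$
|\Lambda_t-\hat\Lambda_t|\le w_t\quad\text{and}\quad|\Lambda_t-\Lambda_1|\le w_t\qquad\text{for all }t\le N.\tag{16}
$$

**Step 2: posterior sampling respects the interval.** Let $\tilde\Lambda_t=\tilde X_{t,a}-\tilde X_{t,a'}$. Its joint law with $\mathcal F_{t-1}$ is the same as that of $\Lambda_t$. Hence $|\tilde\Lambda_t-\hat\Lambda_t|\le w_t$ with probability at least $1-2n^{-2}$.

The event in (15) implies $\Lambda_t\ge0\ge\tilde\Lambda_t$. If both numbers lie in the interval, then $\Lambda_t\le2w_t$ and $|\hat\Lambda_t|\le w_t$. Given the history, the event in (15) has probability $p_tp'_t\le q_t$. Bounding the exceptional events by Cauchy–Schwarz, the $t$-th term of (15) is at most
$$
2\,\mathbb E\big[q_tw_t\mathbf 1\{|\hat\Lambda_t|\le w_t\}\big]+O(1/n).
$$
By (16), the indicator may be replaced with $\mathbf 1\{|\Lambda_1|\le3w_t\}$ at an additional cost of $O(\sigma L/n^2)$.

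**Step 3: sum over the block.** For $Q\in[Q_t,Q_t+q_t]$ we have $w_t\le2w(Q)$. So on every sample path,
$$
\sum_{t\le N}q_tw_t\mathbf 1\{|\Lambda_1|\le3w_t\}\le2\int_0^Nw(Q)\,\mathbf 1\{|\Lambda_1|\le6w(Q)\}\,dQ .
$$
The density of $\Lambda_1$ is bounded. The expectation of the right side is therefore at most a constant times $\int_0^Nw(Q)^2\,dQ\lesssim\sigma^2L^3$. The error terms sum to $O(\sigma L)$, which proves (15). $\square$

### A.4. Proof of Theorem 2(c)

For the upper bound, use the benchmark that holds, throughout each block of $N$ periods, the arm that was best at the start of the block. Its regret at lag $u$ is $(1-\varrho(u))\,\mathbb E\max_aX_{0,a}$, which is $O(\varepsilon^2)$ by (14).

The benchmark changes between consecutive blocks with probability at most $\binom k2\arccos(\varrho(N))/\pi\lesssim\varepsilon$. By Fano's inequality, its conditional entropy per block is $O(\varepsilon L)$. Thus
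$$\mathcal R(C\varepsilon^2)\lesssim\varepsilon L/n=\varepsilon^3L/\sigma^2,$$
which gives the upper bound.

For the lower bound, take any benchmark with regret rate at most $c_1^2y^2/8$. By (11), it has $m\le c_1y$ for all large $T$. Construct the decomposition of Appendix A.2 conditionally independently of $A^\dagger_{1:T}$ given $X_{1:T}$. Then
$$I(X_{1:T};A^\dagger_{1:T})\ge I(\xi;A^\dagger_{1:T}\mid\mathcal G).$$
By (13), for a small constant $c$,
$$
\mathcal R\big(c\,\varepsilon^2/L^2\big)\gtrsim\frac yM\asymp\frac{\varepsilon^3}{\sigma^2L^{3/2}}.\tag{17}
$$
Since $\mathcal R$ is nonincreasing, the lower bound follows. $\square$

### A.5. Proof of Proposition 2

Reveal $\theta^{\rm cm}$ to the learner, so that it can be subtracted.

**Case $r\le1$.** Also reveal a noisy reward for every arm after each period. The posterior means of the arms are then i.i.d. centered Gaussians with variance at most $1-e_0$, where $e_0=\mathcal E(\sigma^{-2})/k$. Regret in each period is therefore at least
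$$(1-\sqrt{1-e_0})\,\mathbb E\max_aX_{0,a}\gtrsim e_0.$$
Since $S\gtrsim1$ on $|\omega|\le\tau^{-2r/(2r+1)}$, formula (4) gives $e_0\gtrsim\tau^{-2r/(2r+1)}$.

**Case $r>1$.** Put $y=\tau^{-1/3}$ and $\ell=\tau(y\log\tau)^{1/r}$. Write $\nu_t=X_{t,1}-X_{t,2}$ and $g_t=\nu_t-\nu_{t-1}$. Let $E_t$ be the event that all of the following hold:

1. Arm 2 is optimal at time $t$, and $\nu_t\in[-2y,-y]$.
2. The slope satisfies $g_t\ge1/\tau$.
3. For all $|u|\le\ell$, we have $|\nu_{t+u}-\nu_t-ug_t|\le|u|/(2\tau)$.

The Gaussian pair $(\nu_t,\tau g_t)$ has variances of constant order and correlation tending to zero. It is independent of $X_{t,1}+X_{t,2}$ and of the other arms. So the first two conditions hold with probability $\gtrsim y$.

For the third condition, fix $0<\gamma<\min\{1,r-1\}$. The inequality $|e^{iu\omega}-1-u(1-e^{-i\omega})|\lesssim|u\omega|^{1+\gamma}$ shows that $\nu_{t+u}-\nu_t-ug_t$ has standard deviation $O((|u|/\tau)^{1+\gamma})$. Since $\ell/\tau$ decays polynomially, a union bound shows that this condition fails with probability at most $\tau^{-2}$. Hence $\mathbb P(E_t)\gtrsim y$.

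On $E_t$, arm 1 is suboptimal throughout $[t-\ell,t]$. Also, if $E_t$ and $E_{t'}$ both hold and $|t-t'|\le\ell$, then $|t-t'|\le2\tau y$.

Choose a smooth function $0\le\chi\le1$, supported on $[-1,1]$, with $\chi(0)=1$. Let $h^t$ add $3y\chi((u-t)/\ell)$ to arm 1 at each time $u$. By Poisson summation, its Fourier transform is $O(y\ell(1+\ell|\omega|)^{-p})$ on $[-\pi,\pi]$, for every fixed $p$. Its squared Cameron–Martin norm is therefore
$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\widehat{h^t}(\omega)|^2}{S(\omega)}\,d\omega\ \lesssim\ y^2(\tau/\ell)^{2r}=(\log\tau)^{-2}.$$
For large $\tau$, the Cameron–Martin formula then gives $\mathbb Ef(X)\ge\frac12\mathbb Ef(X+h^t)-\tau^{-2}$ for every measurable $0\le f\le1$.

Let $f_t(x)$ be the probability of playing arm 1 at time $t$ on the path $x$. Let $m_t$ be the mistake probability, as defined in Appendix A.2. On $E_t$, arm 1 is suboptimal at time $t$ under $X$ and optimal under $X+h^t$. Therefore
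$$
3m_t+2\tau^{-2}\ge\mathbb E\big[\mathbf 1_{E_t}\big(f_t(X)+1-f_t(X+h^t)\big)\big]
\ge\mathbb E\Big[\mathbf 1_{E_t}\Big(\frac12-\frac{9y^2}{2\sigma^2}\sum_{t-\ell\le u<t}f_u(X)\Big)\Big],
$$
where $f_u=0$ for $u<1$. The last step uses Pinsker's inequality, the chain rule and $\sqrt{z/2}\le\frac12+z$.

On $E_t$, each $f_u(X)$ in the sum is a conditional mistake probability. On any path, each $u$ is counted for only $O(\tau y)$ values of $t$. Averaging over $t\le T$ gives
$$3m+2\tau^{-2}\ge cy-C\tau y^3m=cy-Cm.$$
Thus $m\gtrsim y$, and (11) gives regret $\gtrsim\tau^{-2/3}$. $\square$

### A.6. The rates in Section 1.1

An AR(1) process with coefficient $1-1/\tau$ has a nonincreasing power-law spectrum of order $1/2$. The squared-exponential covariance has spectral density
$$S(\omega)=\sqrt{2\pi}\,\tau\sum_{i\in\mathbb Z}e^{-\tau^2(\omega+2\pi i)^2/2}.$$
This is a multiple of a wrapped normal density, so it is nonincreasing on $[0,\pi]$.

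For $2/\tau\le j\le1$, the integral in (4) has order $\tau^{-1}(j\tau)^{1/(2r+1)}$ for a power law. It has order $\tau^{-1}\log^{3/2}(j\tau)$ for the squared exponential. Substituting these into (5) gives the linear bandit column.

For $1\le n\le\tau$, the function $v(n)$ has the following orders:

- $(n/\tau)^{2r}$ when $r<1$;
- $(n/\tau)^2\log(2\tau/n)$ when $r=1$;
- $(n/\tau)^2$ when $r>1$, and for the squared exponential.

Solving $nv(n)=\sigma^2$ gives the $k$-armed column.

Finally, $\mathcal R$ does not depend on $\sigma$. For the squared exponential, we may therefore apply (17) with $\sigma^2=\tau^{1/4}$ to obtain
$$\mathcal R\big(c\,\tau^{-1/2}/\log^2\tau\big)\gtrsim\tau^{-1}/\log^{3/2}\tau .$$
So for fixed $\Gamma$, the expression (1) is at least $\tau^{-1/2}$ up to logarithms, while the optimal regret rate is $\tilde\Theta(\tau^{-2/3})$.
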